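# Oversmoothing ℓ¹-regularization with non-diagonal operators: convergence rates for typical solutions

Claude

*Autonomous unpublished manuscript*

**Key words:** Tikhonov regularization, ℓ¹-regularization, oversmoothing, convergence rates, concentration of measure

**MSC:** 65J20, 47A52, 60E15

**Abstract.** We study ℓ¹-regularization for solutions whose coefficients decay like $j^{-\eta}$, $\eta>1/2$, and which therefore need not lie in $\ell^1$. For diagonal operators with singular values $j^{-\beta}$, Gerth proposed the $\ell^2$-rate $\delta^{(2\eta-1)/(2\eta+2\beta-1)}$. We replace diagonality by the norm equivalence $\|Ax\|\sim\|(j^{-\beta}x_j)\|$. Suppose that the noise is random, symmetric, independent of the solution and spread over sufficiently many directions. If the normalized coefficients of the solution are independent centered Gaussian or uniform variables, we prove that the proposed rate is the exact order of the error with high probability. For random signs we lose at most one logarithm. This holds for the a priori parameter choice and, if the noise has norm at most $\delta$, for the discrepancy principle. Examples show that neither the solution nor the noise can be arbitrary. If instead the basis in the penalty is randomized, the rate holds in mean square for every fixed solution with the given decay and every fixed noise of norm at most $\delta$.

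## 1 Introduction

Let $A:\ell^2\to Y$ be a linear operator into a Hilbert space. We want to recover the solution $x^\dagger$ of the ill-posed equation $Ax=y$ from data $y^\delta=Ax^\dagger+\xi$ by means of

$$x_\alpha^\delta=\operatorname*{argmin}_{x\in\ell^1}\ \tfrac12\|Ax-y^\delta\|^2+\alpha\|x\|_{\ell^1}.\tag{1}$$

The penalty is called oversmoothing if $x^\dagger\notin\ell^1$. Gerth [1, Theorem 4.1] considered a diagonal operator with singular values $j^{-\beta}$, a solution with $|x_j^\dagger|=j^{-\eta}$, $\eta>\frac12$, and noise with $\|\xi\|\le\delta$. He stated that

$$\alpha\sim\delta^{\frac{4\beta+2\eta}{2\eta+2\beta-1}}\tag{2}$$

leads to an $\ell^2$-error of order

$$\varphi(\delta):=\delta^{\frac{2\eta-1}{2\eta+2\beta-1}}.\tag{3}$$

He pointed out that his proof lacks a bound for the tail of $x_\alpha^\delta$, and he supported the statement by experiments with random noise. He also expected it to extend to general operators and to the discrepancy principle.

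For arbitrary noise the statement is false (Proposition 6.1). We show that its conclusion nevertheless holds far beyond the diagonal case. Our only assumption on the operator is

$$m\|x\|_{-\beta}\le\|Ax\|\le M\|x\|_{-\beta},\qquad \|x\|_{-\beta}^2:=\sum_j j^{-2\beta}x_j^2.\tag{4}$$

The ratio $M/m$ is arbitrary, and we need no incoherence or off-diagonal decay. The results are the following.

* Let $x_j^\dagger=\zeta_jj^{-\eta}$ with independent, identically distributed, symmetric $\zeta_j$, and let the noise be diffuse in the sense of Assumption 4.2. For a class of laws containing the Gaussian and the uniform law, the error of (1) has exactly the order (3) with high probability. For all bounded laws, including random signs, it is at most of order $\varphi(\delta)\log(1/\delta)$. See Theorem 4.1.
* If moreover $\|\xi\|\le\delta$, the discrepancy principle gives the same bounds (Corollary 4.1).
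* After a random orthogonal change of basis in the penalty, (3) holds in mean square for each fixed $x^\dagger$ with $|x_j^\dagger|\le j^{-\eta}$ and each fixed $\xi$ with $\|\xi\|\le\delta$ (Theorem 5.1).

We do not know whether the logarithm for random signs can be removed.

Section 2 reviews earlier work, and Section 3 collects deterministic estimates. The rates are proved in Sections 4 and 5. Section 6 compares them with the worst case.

## 2 Literature survey

Natterer [2] showed that, under a two-sided condition of type (4), an oversmoothing quadratic penalty in a Hilbert scale yields optimal rates. Hofmann and Mathé [3] extended this to nonlinear equations. For the $\ell^1$-penalty and the $\ell^2$-error, both [1] and the later paper of Gerth and Hofmann [4] are restricted to diagonal operators.

The closest work on non-diagonal operators is that of Miller and Hohage [5]. They assume a two-sided condition, allow nonlinear operators, and cover oversmoothing. They also give examples, such as the Radon transform in a wavelet basis. For (1) and (4), their scale of norms is $(\sum_j j^{-2\beta(q-1)}|x_j|^q)^{1/q}$, $q\le2$. If $x^\dagger\notin\ell^1$, one needs $q>1$. The weights then tend to zero, and these norms do not control the $\ell^2$-error. General theories of oversmoothing in Banach spaces, based on interpolation and on sectorial operators, are given in [6, 7]. Proposition 6.2 explains why deterministic arguments do not reach (3): under (4) alone, the $\ell^2$-error can diverge even for exact data.

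Several of our tools come from elsewhere.

* The comparison with a truncation of $x^\dagger$ is used in [1].
* Random signs are a familiar model in sparse recovery, where they are combined with incoherence [8].
* Gaussian concentration is applied to penalized least squares in [9].
* Passing from the concentration of a convex value function to that of its derivative is a standard device for spin glasses [10]. See [11] for a related argument in least squares.
* In Section 5 we use the randomized Hadamard transform of [12], and a comparison with a restricted minimizer in the spirit of [13]. Random dictionaries were used for statistical inverse problems in [14].

## 3 Basic estimates for general operators

The following assumption is in force throughout.

**Assumption 3.1.** *$Y$ is a real separable Hilbert space, and $A$ satisfies (4) with $\beta>0$ and $0<m\le M$.*

Norms without index are Hilbert space norms, and $\sim$ means equality up to factors bounded above and below. For real $n\ge1$, the projector $P_n$ keeps the coordinates $j\le n$. In the variables $j^{-\beta}x_j$, the functional in (1) is proper, lower semicontinuous and strongly convex on $\ell^2$. It therefore has a unique minimizer.

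Fix $\eta>\frac12$. For $0<\alpha\le1$ put

$$\gamma=\beta+\eta,\qquad n=n(\alpha)=\alpha^{-1/(2\beta+\eta)},\qquad n_\delta=\delta^{-2/(2\gamma-1)},\qquad\lambda_j=(j/n)^\beta .$$

Then $\delta=n_\delta^{1/2-\gamma}$ and $\varphi(\delta)=n_\delta^{1/2-\eta}$, and (2) means $n\sim n_\delta$.

We now rescale the problem. By (4) there is an operator $B:\ell^2\to Y$ with $Ax=B(j^{-\beta}x_j)_j$, and $G=B^*B$ satisfies $m^2I\le G\le M^2I$. Substitute $x_j=n^{-\eta}\lambda_ju_j$. After multiplication by $n^{2\gamma}$, the functional in (1) becomes

$$\tfrac12\|B(u-u^\dagger)-\hat\xi\|^2+\sum_j\lambda_j|u_j|,\qquad u_j^\dagger=n^\gamma j^{-\beta}x_j^\dagger,\quad\hat\xi=n^\gamma\xi.\tag{5}$$

Write $u=v+h$ and set

$$v=P_nu^\dagger,\qquad b=B^*\hat\xi+G(I-P_n)u^\dagger.\tag{6}$$

Up to an additive constant, (5) equals

$$\Phi_{v,b}(h)=\tfrac12\langle Gh,h\rangle-\langle b,h\rangle+\sum_j\lambda_j\big(|v_j+h_j|-|v_j|\big).$$

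For arbitrary $v\in P_n\ell^2$ and $b\in\ell^2$, let $h=h(v,b)$ be the minimizer of $\Phi_{v,b}$ and $V(v,b)$ the minimal value. With the choice (6) we have

$$x_\alpha^\delta-P_nx^\dagger=n^{-\eta}(\lambda_jh_j)_j.\tag{7}$$

To obtain the rate (3), we must show $\sum_j\lambda_j^2h_j^2\le Cn$. The difficulty is that the weights $\lambda_j$ are unbounded.

Define the 1-Lipschitz function

$$R(b)=\sqrt n+\Big(\sum_{j\le n}b_j^2+\sum_{j>n}(|b_j|-\lambda_j)_+^2\Big)^{1/2}.$$

**Lemma 3.1 (minimizer and minimal value).**

a) *$\|h\|\le2R(b)/m^2$ and $-R(b)^2/(2m^2)\le V(v,b)\le0$.*

b) *$V(-v,-b)=V(v,b)$. The map $(v,b)\mapsto h$ is Lipschitz, with a constant depending only on $m$ and $M$.*

c) *For all $w\in\ell^2$,*
$$|V(v,b-w)-V(v,b+w)-2\langle w,h\rangle|\le\|w\|^2/(2m^2).$$

d) *With $p:=b+(I-G)h$, we have $|h_j|=(|p_j|-\lambda_j)_+$ for $j>n$.*

*Proof.* We have $\lambda_j\le1$ for $j\le n$ and $v_j=0$ for $j>n$. Hence $\Phi_{v,b}(h)\ge\frac{m^2}2\|h\|^2-R(b)\|h\|$. Since $\Phi_{v,b}(0)=0$, this gives a).

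The symmetry in b) is clear. The vector $u=v+h$ minimizes $\frac12\langle Gu,u\rangle-\langle Gv+b,u\rangle+\sum_j\lambda_j|u_j|$. For two pairs $(v,b)$ and $(v',b')$, strong convexity gives $\|u-u'\|\le m^{-2}\|G(v-v')+b-b'\|$. This proves b).

Strong convexity also gives $\Phi_{v,b}(h')\ge V(v,b)+\frac{m^2}2\|h'-h\|^2$ for all $h'$. Since $\Phi_{v,b+w}(h')=\Phi_{v,b}(h')-\langle w,h'\rangle$, it follows that

$$-\|w\|^2/(2m^2)\le V(v,b+w)-V(v,b)+\langle w,h\rangle\le0.$$

Applying this to $w$ and $-w$ yields c).

For $j>n$, the optimality condition reads $p_j-h_j=(b-Gh)_j\in\lambda_j\,\partial|h_j|$. This implies d). □

We measure the tail of the exact solution by

$$Z:=n^\eta\|(I-P_n)x^\dagger\|\ \ge\ \|(I-P_n)u^\dagger\|.$$

**Lemma 3.2 (residual and support).** *Let $\varrho=\|Ax_\alpha^\delta-y^\delta\|$. Then*

$$\varrho\le\|\xi\|+n^{-\gamma}\big(MZ+2\sqrt n/m\big),\qquad\#\operatorname{supp}x_\alpha^\delta\le n+M^2n^{2\gamma}\varrho^2.$$

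*Proof.* Put $f=\hat\xi+B(I-P_n)u^\dagger$. Then $b=B^*f$ and $\|f-Bh\|=n^\gamma\varrho$. From $\Phi_{v,b}(h)\le0$ we get

$$\|f-Bh\|^2-\|f\|^2\le2\sqrt n\,\|h\|\le\frac{2\sqrt n}m\big(\|f-Bh\|+\|f\|\big).$$

Thus $\|f-Bh\|\le\|f\|+2\sqrt n/m$, which gives the first claim. If $j>n$ and $h_j\ne0$, then $|(B^*(f-Bh))_j|=\lambda_j\ge1$. Summing the squares gives the second. □

## 4 Convergence rates for ℓ¹-regularization with a non-diagonal operator

**Assumption 4.1 (solution).** *We have $x_j^\dagger=\zeta_jj^{-\eta}$ with $\eta>\frac12$. The $\zeta_j$ are independent, identically distributed, symmetric, and not almost surely zero. One of the following holds.*

* **(S1)** *$\zeta_j=\psi(g_j)$, where the $g_j$ are independent standard Gaussian variables and $\psi$ is odd and Lipschitz.*
* **(S2)** *$|\zeta_j|\le1$.*

For $\eta\le1$ we have $x^\dagger\in\ell^2\setminus\ell^1$ almost surely. Case (S2) contains the solutions of [1] with random signs. Case (S1) contains the Gaussian and the uniform law. Taking $\psi(t)=\max\{-1,\min\{1,Lt\}\}$ with large $L$, it also contains solutions with $|x_j^\dagger|=j^{-\eta}$ for all but an arbitrarily small proportion of the indices.

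**Assumption 4.2 (diffuse noise).** *The noise $\xi$ is an integrable random element of $Y$. It is independent of $x^\dagger$ and has the same law as $-\xi$. With $\varsigma=\kappa\delta/\sqrt{n_\delta}$ for a fixed $\kappa>0$, every 1-Lipschitz function $F:Y\to\mathbb R$ satisfies*

$$\mathbb P\big(|F(\xi)-\mathbb EF(\xi)|>t\big)\le2e^{-t^2/(2\varsigma^2)},\qquad t>0.$$

This covers the following cases, with an absolute constant $\kappa$ [15, Theorems 5.1.4 and 5.2.2]:

* exact data;
* noise uniformly distributed on the sphere of radius $\delta$ in any subspace of finite dimension $N\ge n_\delta$;
* centered Gaussian noise whose covariance has operator norm at most $\delta^2/n_\delta$.

The order of the dimension bound in the second case is sharp, see Proposition 6.1.

In this section, constants $c,C>0$ may depend on $\beta,\eta,m,M,\kappa$, on the law of $\zeta_1$, on $\psi$, and on the constants in (2). They may also depend on the parameters $r,q,\tau$ where these occur. They do not otherwise depend on $A$ or on the noise, and they never depend on $\delta$.

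**Theorem 4.1.** *Let Assumptions 3.1, 4.1 and 4.2 hold, let $\alpha$ satisfy (2), and let $r>0$. For all sufficiently small $\delta$, the following holds with probability at least $1-\delta^r$.*

a) *In case (S1),*
$$c\,\varphi(\delta)\le\|x_\alpha^\delta-x^\dagger\|_{\ell^2}\le C\varphi(\delta).$$

b) *In case (S2),*
$$c\,\varphi(\delta)\le\|x_\alpha^\delta-x^\dagger\|_{\ell^2}\le C\varphi(\delta)\log(1/\delta),$$
*and for $1/\eta<q<2$,*
$$\|x_\alpha^\delta-x^\dagger\|_{\ell^q}\le C\delta^{\frac{2\eta-2/q}{2\eta+2\beta-1}}.$$

c) *In both cases $x_\alpha^\delta$ has at most $Cn_\delta$ nonzero entries.*

By the Borel–Cantelli lemma, these bounds hold almost surely for all large $k$ along any sequence $\delta_k$ with $\sum_k\delta_k^r<\infty$ for some $r>0$.

The proof uses two concentration inequalities. Let $F:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz for the Euclidean norm. Then, with absolute constants,

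$$\mathbb P\big(|F(X)-\mathbb EF(X)|>t\big)\le Ce^{-ct^2/L^2}\tag{8}$$

in each of the following situations:

* $X$ is a standard Gaussian vector [15, Theorem 5.2.2];
* $X$ is uniform on $\{-1,1\}^d$ and $F$ is convex or concave. This is Talagrand's inequality [16], in the form of [17, Theorem 2.1.13].

Until the theorem is proved, we have $n\sim n_\delta$, and $v,b,h,p$ refer to (6). Note that $u_j^\dagger=\zeta_j(n/j)^\gamma$. Also, $\hat\xi$ satisfies the inequality of Assumption 4.2 with $n^\gamma\varsigma\le C$ in place of $\varsigma$. Put

$$W=R(B^*\hat\xi)+M^2Z.$$

Then $R(b)\le W$, and $W$ does not depend on the signs of the $\zeta_j$.

**Lemma 4.1.** *We have $\mathbb EW^2\le Cn$ and $\mathbb P(W>C\sqrt n)\le Ce^{-cn}$. The same bounds hold for $Z$, for every $n\ge1$ and with constants independent of (2). In case (S2), $Z\le C\sqrt n$ surely.*

*Proof.* We have $Z^2=\sum_{j>n}\zeta_j^2(n/j)^{2\eta}$ and $\sum_{j>n}(n/j)^{2\eta}\le Cn$. This gives $\mathbb EZ^2\le Cn$ and the claim for (S2). In case (S1), $Z$ is a $C$-Lipschitz function of $(g_j)$. Its tail bound follows from (8), applied to finite sections and passed to the limit.

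Each coordinate of $B^*\hat\xi$ is centered, by symmetry, and has tails bounded by $2e^{-ct^2}$. Hence

$$\mathbb ER(B^*\hat\xi)^2\le Cn+C\sum_{j>n}e^{-c(j/n)^{2\beta}}\le Cn.$$

Since $R(B^*\hat\xi)$ is $M$-Lipschitz in $\hat\xi$, Assumption 4.2 gives its tail bound. □

The next lemma is the main step. A deterministic argument bounds a linear functional of $p$ only by $C\sqrt n$. We show that it is typically much smaller.

**Lemma 4.2.** *In case (S1), let $K\ge1$, $\nu=K^\gamma$ and $\mu=K^{-\beta}$. In case (S2), let $\nu=\mu=1$. For all $w\in\ell^2$ with $\|w\|\le1$ and all $t>0$,*

$$\mathbb P\big(|\langle w,p\rangle|>t\big)\le C\exp\Big(-c\min\Big\{\frac{t^2}{\nu^2},\frac{t^4}{\mu^2n}\Big\}\Big).\tag{9}$$

*The constants do not depend on $K$, $w$ or $t$.*

*Proof.* By Lemma 3.1 b), $p$ depends continuously on $u^\dagger\in\ell^2$. By Fatou's lemma we may therefore replace $\zeta_j$ by zero for $j>j^*$, where $j^*>n$, provided our constants do not depend on $j^*$. This does not increase $W$.

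The variable $\langle w,b\rangle=\langle Bw,\hat\xi\rangle+\langle Gw,(I-P_n)u^\dagger\rangle$ has tails bounded by $Ce^{-ct^2}$. For the first summand this is Assumption 4.2. For the second it follows from (8) in case (S1), and from Hoeffding's inequality in case (S2). Since

$$\langle w,p\rangle=\langle w,b\rangle+\langle(I-G)w,h\rangle,$$

it suffices to prove (9) with $h$ in place of $p$.

Let $J=\{j\le n/K\}$ in case (S1), and $J=\{j\le j^*\}$ in case (S2). For $j\in J$ write $\zeta_j=\varepsilon_j|\zeta_j|$, with uniform signs $\varepsilon_j$ independent of each other and of the moduli. We condition on $(|\zeta_j|)_{j\in J}$ for the rest of the proof. Let $\mathbb E'$ denote expectation over $\xi$ and $(\zeta_j)_{j\notin J}$, with $\varepsilon$ fixed. Lemma 4.1 gives

$$\mathbb E'W^2\le Cn.\tag{10}$$

Indeed, in case (S1) the variable $W$ does not involve indices in $J$, and in case (S2) we have $Z\le C\sqrt n$ surely.

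*Step 1: fluctuations for fixed signs.* By Lemma 3.1 b), $\langle w,h\rangle$ is $C$-Lipschitz in $\hat\xi$. In case (S1) it is also $C\nu$-Lipschitz in $(g_j)_{j\notin J}$, because $(n/j)^\gamma\le K^\gamma$ for these $j$. Apply (8) to the Gaussian variables, if there are any. Then apply Assumption 4.2 to the average over them. This gives

$$\mathbb P\big(|\langle w,h\rangle-\mathbb E'\langle w,h\rangle|>t/2\big)\le Ce^{-ct^2/\nu^2}.\tag{11}$$

*Step 2: reduction to the minimal value.* Put $\theta=m^2t$ and

$$F_\pm(\varepsilon)=\mathbb E'V(v,b\pm\theta w).$$

These expectations are finite by Lemma 3.1 a) and (10). The pair $(v,b)$ has the same conditional law as $(-v,-b)$, and $V$ is even. Hence $F_+$ and $F_-$ have the same mean $\bar F$ with respect to $\varepsilon$. By Lemma 3.1 c),

$$\big|F_--F_+-2\theta\,\mathbb E'\langle w,h\rangle\big|\le\theta t/2.$$

Consequently,

$$|\mathbb E'\langle w,h\rangle|>t/2\quad\Longrightarrow\quad\max_\pm|F_\pm-\bar F|>m^2t^2/4.\tag{12}$$

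If $J$ is empty, this event cannot occur, and the proof is complete.

*Step 3: concavity in the signs.* Fix $\xi$ and $(\zeta_j)_{j\notin J}$. By Lemma 3.1 a), for every $\varepsilon$ the minimizer of $\Phi_{v,b\pm\theta w}$ lies in

$$\mathcal H=\Big\{z:\ \|z\|\le2(W+\theta)/m^2,\ \sum_j\lambda_j|z_j|<\infty\Big\}.$$

This set does not depend on $\varepsilon$. For $z\in\mathcal H$ and $\varepsilon\in\{-1,1\}^J$ we have

$$\Phi_{v,b\pm\theta w}(z)=\Phi^0_\pm(z)+\sum_{j\in J}\varepsilon_ja_j(z),\tag{13}$$

where $\Phi^0_\pm$ does not depend on $\varepsilon$, and

$$a_j(z)=\begin{cases}\dfrac{\lambda_j}2\Big(\big||u_j^\dagger|+z_j\big|-\big||u_j^\dagger|-z_j\big|\Big),&j\le n,\\[2mm]-|u_j^\dagger|\,(Gz)_j,&j>n.\end{cases}$$

For $j\in J$ with $j\le n$, we have $|a_j(z)|\le\lambda_j|z_j|\le\mu|z_j|$. Indices $j\in J$ with $j>n$ occur only in case (S2), and there $|u_j^\dagger|\le1=\mu$. Thus $\|a(z)\|\le C\mu(W+\theta)$ on $\mathcal H$.

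The infimum over $z\in\mathcal H$ of the right-hand side of (13) is therefore a concave, $C\mu(W+\theta)$-Lipschitz function of $\varepsilon\in\mathbb R^J$. On $\{-1,1\}^J$ it equals $V(v,b\pm\theta w)$. Apply $\mathbb E'$ and use (10). We find that $F_\pm$ extends to a concave function on $\mathbb R^J$ with Lipschitz constant $C\mu(\sqrt n+t)$.

By Talagrand's inequality, the event in (12) has probability at most

$$C\exp\Big(-\frac{c\,t^4}{\mu^2(n+t^2)}\Big).$$

Since $\mu\le1\le\nu$, this bound and (11) give (9). □

We apply the lemma on the blocks $I_k=\{j:2^kn<j\le2^{k+1}n\}$, $k\ge0$. Put $\Lambda_k=2^{k\beta}$, so that $\Lambda_k<\lambda_j\le2^\beta\Lambda_k$ on $I_k$. Let $\mu_k=\Lambda_k^{-\beta/(2\gamma)}$ in case (S1), and $\mu_k=1$ in case (S2).

**Lemma 4.3 (tail of the regularized solution).** *For every $r>0$ there are constants $\Gamma\ge1$ and $k_0$ with the following property. Put $\omega_k=\Gamma(k+1)\mu_k^2$. With probability at least $1-Cn^{-r}$, for all $k\ge k_0$,*

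$$\#\{j\in I_k:h_j\ne0\}\le\omega_kn\Lambda_k^{-4},\qquad\sum_{j\in I_k}h_j^2\le2\omega_kn\Lambda_k^{-2}.\tag{14}$$

*Proof.* We fix $\Gamma$ at the end and choose $k_0$ so that $\Lambda_k\ge\Gamma(k+1)$ for $k\ge k_0$. For such $k$ let

$$s=\lceil\omega_kn\Lambda_k^{-4}\rceil,\qquad d=\lfloor2^{k+1}n\rfloor.$$

Since $\Lambda_k^{-1}\le\mu_k^2\le1$, we have $n\Lambda_k^{-5}\le s\le\lceil n\rceil\le d$. Let $\mathcal B_k$ be the event that $\sum_{j\in S}p_j^2>\Lambda_k^2s$ for some $S\subset\{1,\dots,d\}$ with $\#S=s$.

Suppose that $\mathcal B_k$ does not occur. By Lemma 3.1 d), each $j\in I_k$ with $h_j\ne0$ satisfies $|p_j|>\Lambda_k$. So there are at most $s-1$ such indices, which is the first bound in (14). If $s=1$, the second bound is trivial. Otherwise $s\le2\omega_kn\Lambda_k^{-4}$, and $|h_j|\le|p_j|$ gives $\sum_{j\in I_k}h_j^2\le\Lambda_k^2s$. So the second bound holds as well.

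It remains to estimate $\mathbb P(\mathcal B_k)$. For each $S$, choose a $\frac12$-net of the unit sphere of $\mathbb R^S$ with at most $5^s$ points. The total number of points is at most

$$(5ed/s)^s\le\big(5e\,2^{k+1}\Lambda_k^5\big)^s\le e^{C_0(k+1)s},$$

where $C_0$ depends only on $\beta$. On $\mathcal B_k$, one of these points $w$ satisfies $\langle w,p\rangle>t:=\Lambda_k\sqrt s/2$.

Apply Lemma 4.2, with $K=\Lambda_k^{1/(2\gamma)}$ in case (S1). In both cases $\mu=\mu_k$ and $\nu^2\le\Lambda_k$. Therefore

$$\frac{t^2}{\nu^2}\ge\frac{\Lambda_ks}4\ge\frac{\Gamma(k+1)s}{4},\qquad\frac{t^4}{\mu^2n}=\frac{\Lambda_k^4s^2}{16\mu_k^2n}\ge\frac{\Gamma(k+1)s}{16}.$$

With the constants of (9), which do not depend on $\Gamma$, the union bound gives

$$\mathbb P(\mathcal B_k)\le C\exp\big(-(c\Gamma/16-C_0)(k+1)s\big).$$

From $n\le s\Lambda_k^5$ we get $\log n\le(1+5\beta)(k+1)s$. Choose $\Gamma\ge1$ with $c\Gamma/16-C_0\ge1+r(1+5\beta)$. Then $\mathbb P(\mathcal B_k)\le Ce^{-k}n^{-r}$, and summation over $k$ finishes the proof. □

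For the lower bounds we need that $x^\dagger$ is not close to any sparse vector.

**Lemma 4.4.** *There are $c_0,\pi_0>0$ such that, for each $d\in\mathbb N$, the following holds with probability at least $1-e^{-2\pi_0^2d}$. Every $x$ with at most $\pi_0d$ nonzero entries satisfies*

$$\|x-x^\dagger\|\ge c_0d^{1/2-\eta},\qquad\|x-x^\dagger\|_{-\beta}\ge c_0d^{1/2-\gamma}.$$

*Proof.* Choose $c'>0$ with $3\pi_0:=\mathbb P(|\zeta_1|\ge c')>0$. By Hoeffding's inequality, with the stated probability at least $2\pi_0d$ indices $j\le d$ satisfy $|\zeta_j|\ge c'$. The vector $x$ vanishes on at least $\pi_0d$ of them. Take $c_0=c'\sqrt{\pi_0}$. □

*Proof of Theorem 4.1.* We work on the event where (14) holds and $W\le C\sqrt n$. There $\|h\|\le C\sqrt n$ and $\|(I-P_n)x^\dagger\|\le Cn^{1/2-\eta}$.

Let $0<q\le2$. Hölder's inequality gives

$$\sum_{j\le2^{k_0}n}|\lambda_jh_j|^q\le Cn^{1-q/2}\|h\|^q\le Cn.$$

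For $k\ge k_0$, Hölder's inequality and (14) give

$$\sum_{j\in I_k}|\lambda_jh_j|^q\le C\Lambda_k^q\big(\omega_kn\Lambda_k^{-4}\big)^{1-q/2}\big(\omega_kn\Lambda_k^{-2}\big)^{q/2}=Cn\,\omega_k\Lambda_k^{2q-4}.\tag{15}$$

In case (S1) we have $\sum_k\omega_k<\infty$. Taking $q=2$ gives $\sum_j\lambda_j^2h_j^2\le Cn$. By (7), the error is at most $Cn^{1/2-\eta}\sim\varphi(\delta)$.

In case (S2) we have $\omega_k=\Gamma(k+1)$. By the first bound in (14), $h$ vanishes on $I_k$ for $k>C\log n$. Summing (15) with $q=2$ gives $\sum_j\lambda_j^2h_j^2\le Cn\log^2n$, and hence the $\ell^2$-bound.

For $q<2$, the sum of (15) over all $k\ge k_0$ is at most $Cn$. In case (S2) with $q>1/\eta$ we also have $\sum_{j>n}|x_j^\dagger|^q\le Cn^{1-\eta q}$. By (7), the $\ell^q$-error is at most $Cn^{1/q-\eta}$, as claimed.

Summing the first bound in (14) shows that $x_\alpha^\delta$ has at most $C_1n$ nonzero entries. This is c). Lemma 4.4 with $d=\lceil C_1n/\pi_0\rceil$ then gives the lower bounds.

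The exceptional events have total probability at most $Cn^{-r}$, with $r$ arbitrary. Since $n\sim\delta^{-2/(2\gamma-1)}$, the stated probability follows after enlarging $r$. □

The parameter can also be chosen without knowing $\eta$. Fix $\tau>1$, and let $\alpha_*$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\|Ax_\alpha^\delta-y^\delta\|\le\tau\delta$. If $\|\xi\|\le\delta$, then $\alpha_*$ exists by Lemma 3.2.

**Corollary 4.1 (discrepancy principle).** *Let Assumptions 3.1, 4.1 and 4.2 hold, and let $\|\xi\|\le\delta$ almost surely. Then the conclusions of Theorem 4.1 hold with $\alpha=\alpha_*$.*

*Proof.* For a deterministic $\alpha$, Lemmas 3.2 and 4.1 bound the residual by $\delta+Cn^{1/2-\gamma}$ with probability at least $1-Ce^{-cn}$. This bound is at most $\tau\delta$ once $n\ge C_2n_\delta$, for a suitable $C_2$. Apply this to the largest grid value with $n\ge C_2n_\delta$. We obtain $n_*:=n(\alpha_*)\le Cn_\delta$.

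On the other hand, $\|x_{\alpha_*}^\delta-x^\dagger\|_{-\beta}\le(\tau+1)\delta/m$. Take $d=\lfloor c_1n_\delta\rfloor$, with $c_1$ so small that $c_0d^{1/2-\gamma}>(\tau+1)\delta/m$. On the event of Lemma 4.4, Lemma 3.2 gives

$$\pi_0d<\#\operatorname{supp}x_{\alpha_*}^\delta\le n_*+M^2\tau^2n_\delta(n_*/n_\delta)^{2\gamma}.$$

This forces $n_*\ge cn_\delta$.

So, outside an event of probability $Ce^{-cn_\delta}$, the value $\alpha_*$ lies in a deterministic set of boundedly many grid values, all of which satisfy (2). Apply Theorem 4.1 to each of them. □

**Remark 4.1.** For the diagonal operator of [1] we have $G=I$, and only the noise needs to be random. If $|x_j^\dagger|\le j^{-\eta}$, Lemma 3.1 d) gives $|h_j|\le(1+|(B^*\hat\xi)_j|-\lambda_j)_+$ for $j>n$. Under Assumption 4.2 and (2), this and Lemma 3.1 a) yield $\mathbb E\sum_j\lambda_j^2h_j^2\le Cn$. This is the classical soft thresholding computation [18], and it agrees with the experiments in [1].

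## 5 Convergence rates with a randomized basis

We now let the solution and the noise be deterministic and put the randomness into the method. Let $D_k=\{j:2^k<j\le2^{k+1}\}$, $k\ge0$. Let $H_k$ be an orthogonal $2^k\times2^k$ matrix with entries $\pm2^{-k/2}$, for instance the normalized Walsh–Hadamard matrix.

Take independent uniform signs $\varepsilon_j$. Let $U$ be the orthogonal operator on $\ell^2$ that fixes the first coordinate and acts on $D_k$ as $U_k=H_k\operatorname{diag}(\varepsilon_j)_{j\in D_k}$. Let $\tilde x_\alpha^\delta$ minimize

$$T(x)=\tfrac12\|Ax-y^\delta\|^2+\alpha\|Ux\|_{\ell^1}.$$

The operator $AU^*$ satisfies (4) with constants changed by a factor of at most $2^\beta$. Hence the minimizer exists and is unique.

**Theorem 5.1.** *Let Assumption 3.1 hold. Fix $x^\dagger\in\ell^2$ and $y^\delta$ with $\|Ax^\dagger-y^\delta\|\le\delta$, neither depending on $U$. For $\alpha>0$ and any $n\in\{1,2,4,\dots\}$, put*

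$$\varphi_n=n^\beta\delta+\|(I-P_n)x^\dagger\|,\qquad\rho=\alpha n^{2\beta+1/2}.$$

*Then, with $C$ depending only on $\beta,m,M$,*

$$\big(\mathbb E\|\tilde x_\alpha^\delta-x^\dagger\|^2\big)^{1/2}\le C\,\frac{(\varphi_n+\rho)^2}{\rho}.\tag{16}$$

*In particular, if $|x_j^\dagger|\le j^{-\eta}$ with $\eta>\frac12$ and $\alpha$ satisfies (2), the left-hand side is $O(\varphi(\delta))$.*

*Proof.* Let $x$ satisfy $T(x)\le T(P_nx^\dagger)$. Put $\Delta=x-P_nx^\dagger$ and $f=y^\delta-AP_nx^\dagger$. By (4), $\|f\|\le Cn^{-\beta}\varphi_n$ and $\|P_n\Delta\|\le n^\beta\|A\Delta\|/m$. Since $U$ commutes with $P_n$,

$$\tfrac12\|A\Delta\|^2-\langle f,A\Delta\rangle\le\alpha\|UP_n\Delta\|_{\ell^1}\le\alpha n^{\beta+1/2}\|A\Delta\|/m.$$

Hence $\|A\Delta\|\le Cn^{-\beta}(\varphi_n+\rho)$, and therefore

$$\|P_n(x-x^\dagger)\|\le C(\varphi_n+\rho),\qquad\|Ax-y^\delta\|\le Cn^{-\beta}(\varphi_n+\rho).\tag{17}$$

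This applies to $\tilde x=\tilde x_\alpha^\delta$. It remains to bound $(I-P_n)\tilde x$.

Fix $k$ with $2^k\ge n$. Let $x^0$ minimize $T$ among the vectors that vanish on $D_k$. Then $x^0$ does not depend on the signs in $D_k$. It satisfies (17), because $P_nx^\dagger$ is a competitor. Put $r^0=y^\delta-Ax^0$, and let $z$ be the restriction of $A^*r^0$ to $D_k$. By (4) and (17),

$$\|z\|\le M2^{-k\beta}\|r^0\|\le C2^{-k\beta}n^{-\beta}(\varphi_n+\rho).\tag{18}$$

Write $\tilde x=x'+x''$, where $x''$ is the part of $\tilde x$ on $D_k$. The optimality of $x^0$ gives

$$-\langle r^0,A(x'-x^0)\rangle+\alpha\big(\|Ux'\|_{\ell^1}-\|Ux^0\|_{\ell^1}\big)\ge0.$$

Insert this into the expansion of $T(\tilde x)-T(x^0)\le0$. We obtain

$$\tfrac12\|A(\tilde x-x^0)\|^2\le\langle z,x''\rangle-\alpha\|U_kx''\|_{\ell^1}\le\Big(\sum_{j\in D_k}\big(|(U_kz)_j|-\alpha\big)_+^2\Big)^{1/2}\|x''\|.$$

By (4), the left-hand side is at least $c\,2^{-2k\beta}\|x''\|^2$. Since $(|t|-\alpha)_+\le t^2/(4\alpha)$, it follows that

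$$\|x''\|^2\le C2^{4k\beta}\alpha^{-2}\sum_{j\in D_k}(U_kz)_j^4.$$

Given the signs outside $D_k$, each $(U_kz)_j$ is a Rademacher sum with variance $2^{-k}\|z\|^2$. Its fourth moment is at most $3\cdot2^{-2k}\|z\|^4$. By (18),

$$\mathbb E\|x''\|^2\le C2^{-k}\alpha^{-2}n^{-4\beta}(\varphi_n+\rho)^4.$$

Summation over $2^k\ge n$ gives $\mathbb E\|(I-P_n)\tilde x\|^2\le C(\varphi_n+\rho)^4/\rho^2$. Together with (17) and $\|(I-P_n)x^\dagger\|\le\varphi_n$, this proves (16).

For the last claim, take a power of two $n\sim n_\delta$. Then $\varphi_n\le C\varphi(\delta)$ and $\rho\sim\varphi(\delta)$. □

The rate is order optimal on the set $\{|x_j|\le j^{-\eta}\}$, also among randomized methods. To see this, let $x_j=j^{-\eta}$ for $j>Cn_\delta$ and $x_j=0$ otherwise. For large $C$ we have $\|Ax\|\le\delta$ and $\|x\|\sim\varphi(\delta)$. The data $y^\delta=0$ are then compatible with both $x$ and $-x$.

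## 6 Comparison with the worst case

We return to (1) and to the notation of Section 3. The first example shows that the noise must be spread over at least of order $n_\delta$ directions, even for a diagonal operator.

**Proposition 6.1.** *Let $Y=\ell^2$ and $Ax=(j^{-\beta}x_j)_j$, and let $\alpha$ satisfy (2). There is $c>0$ with the following property. For all small $\delta$ and all integers $1\le N\le cn_\delta$, there is an $N$-dimensional subspace of $Y$ such that*

$$\|x_\alpha^\delta-x^\dagger\|\ge c\sqrt{n_\delta/N}\;\varphi(\delta)$$

*for every $x^\dagger\in\ell^2$ and every $\xi$ of norm $\delta$ in that subspace.*

*Proof.* Put $\Lambda=n^\gamma\delta/(2\sqrt N)\sim\sqrt{n/N}$. If $c$ is small, then $\Lambda\ge1$, and the interval $(\frac12n\Lambda^{1/\beta},n\Lambda^{1/\beta}]$ contains a set $S$ of $N$ integers. On $S$ we have $2^{-\beta}\Lambda\le\lambda_j\le\Lambda$.

Let $\xi$ be supported on $S$, with $\|\xi\|=\delta$. Since $B=I$, the minimizer of (5) satisfies $|u_j-u_j^\dagger-\hat\xi_j|\le\lambda_j$. So the restriction of $u-u^\dagger$ to $S$ has norm at least $\|\hat\xi\|-\Lambda\sqrt N=\|\hat\xi\|/2\sim\sqrt n$. Multiplication by $n^{-\eta}2^{-\beta}\Lambda$ gives the claim. □

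For $N=1$ the lower bound has order $n_\delta^{1-\eta}$. Hence [1, Theorem 4.1] does not hold for arbitrary noise with $\|\xi\|\le\delta$. For $\eta<1$ the error can even tend to infinity.

The second example shows that, under (4), exceptional solutions exist even for exact data and nearly diagonal operators.

**Proposition 6.2.** *Let $\beta>0$, $\eta>\frac12$ and $0<\theta\le\frac12$. There is an operator satisfying (4), with $m^2=1-\theta$ and $M^2=1+\theta$, such that for $x_j^\dagger=j^{-\eta}$, exact data and all small $\alpha$,*

$$\|x_\alpha^0-x^\dagger\|\ge c\,\alpha^{\frac{\eta-1}{2\beta+\eta}}.$$

*For a dense $G_\delta$ set of sign sequences $\varepsilon$, the same bound holds for $x_j^\dagger=\varepsilon_jj^{-\eta}$ along a sequence $\alpha\to0$.*

*Proof.* Let $S_k$ be the set of the $d_k=2^{k-1}$ even integers in $[2^k,2^{k+1})$, and let $f_k=d_k^{-1/2}\mathbf 1_{S_k}$. Put $\sigma=\theta8^{-\gamma}/2$, and define $c_*$ by $\sqrt2(8c_*)^\beta=\sigma$. Let $j_k$ be the smallest odd integer that is at least $c_*2^{k(1+1/(2\beta))}$. For $k\ge k_1$, with $k_1$ large, the $j_k$ are distinct and at most twice this number. With the unit vectors $e_j$, set

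$$G=I+\theta\sum_{k\ge k_1}\big(f_k\otimes e_{j_k}+e_{j_k}\otimes f_k\big),\qquad Ax=G^{1/2}(j^{-\beta}x_j)_j.$$

The vectors $f_k,e_{j_k}$ form an orthonormal system. So $\|G-I\|=\theta$, and (4) holds.

Given a small $\alpha$, choose $k$ with $2n\le2^k<4n$. Then

$$4^{-\beta}\sigma\sqrt{d_k}\le\lambda_{j_k}\le\sigma\sqrt{d_k}.$$

For $j\in S_k$ we have $\lambda_j>1$ and $8^{-\gamma}\le|u_j^\dagger|\le\frac34$. Assume that $x^\dagger$ has constant sign on $S_k$. Let $u$ minimize (5), and put $\Delta=u-u^\dagger$. The optimality conditions give

$$|u_j|=\big(|u_j^\dagger-\theta d_k^{-1/2}\Delta_{j_k}|-\lambda_j\big)_+\quad(j\in S_k),\qquad|\Delta_{j_k}+\theta\langle f_k,\Delta\rangle|\le\lambda_{j_k}.$$

Suppose that $|\Delta_{j_k}|<\sigma\sqrt{d_k}$. Since $\theta\sigma<\frac14$, the first condition gives $u=0$ on $S_k$. Hence $\theta|\langle f_k,\Delta\rangle|\ge2\sigma\sqrt{d_k}$, which contradicts the second condition.

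Therefore $|\Delta_{j_k}|\ge\sigma\sqrt{d_k}$, and

$$\|x_\alpha^0-x^\dagger\|\ge n^{-\eta}\lambda_{j_k}|\Delta_{j_k}|\ge cn^{1-\eta}=c\,\alpha^{\frac{\eta-1}{2\beta+\eta}}.$$

Finally, the sign sequences that are constant on infinitely many $S_k$ form a dense $G_\delta$ subset of $\{-1,1\}^{\mathbb N}$. □

For this operator and $\eta<1$, the error with exact data is unbounded for a residual set of signs. By Theorem 4.1, it tends to zero along $\alpha=2^{-k}$ for almost all signs. Table 1 summarizes the results.

| Operator | Solution | Noise | Basis | Order of the $\ell^2$-error |
|---|---|---|---|---|
| any with (4) | (S1) | diffuse | fixed | exactly $\varphi(\delta)$, with high probability |
| any with (4) | (S2) | diffuse | fixed | between $\varphi(\delta)$ and $\varphi(\delta)\log(1/\delta)$, with high probability |
| any with (4) | any with $\lvert x_j^\dagger\rvert\le j^{-\eta}$ | any fixed, norm $\le\delta$ | randomized | at most $\varphi(\delta)$, in mean square |
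| diagonal | any | worst case, norm $\delta$ | fixed | at least $\sqrt{n_\delta}\,\varphi(\delta)$ |
| Proposition 6.2 | $x_j^\dagger=j^{-\eta}$ | none | fixed | at least $\sqrt{n_\delta}\,\varphi(\delta)$ |

Table 1: Errors under the parameter choice (2).
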